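\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{An Exact Error Floor for Mixed-Integer Expectation-Maximization with Missing Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence results for expectation-maximization (EM) with discrete and continuous parameters describe the limit by stationarity in the continuous variables. They do not say which discrete value is selected. We determine this value at small noise for the sparse Bayesian learning algorithm that estimates the sparse inputs of a linear system together with the unknown times of its missing outputs. After one iteration, the estimated mask stays forever at the ground state of a random-field Ising chain generated by the measurement noise, apart from a vanishing fraction of entries. The result is uniform in the record length and gives an exact, positive error floor. If the algorithm starts by trusting every sample, the fraction of missing samples that it never detects approaches one half for long bursts or many outputs. It also keeps at least as many inputs active as there are outputs, however sparse the true input is. Replacing a trace by a log-determinant in the mask update yields a monotone algorithm with no floor.
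\end{abstract}

\section{Introduction}
The expectation-maximization (EM) algorithm~\cite{dempster} is often applied to parameters with a discrete part, such as a symbol sequence~\cite{georghiades} or the modes of a jump Markov linear system~\cite{logothetis,doucet}. Joseph and Varshney~\cite{jv} combined this approach with sparse Bayesian learning (SBL)~\cite{wipf} for a linear system whose inputs are jointly sparse and whose outputs are lost in bursts at unknown times. Their algorithm uses a Kalman smoother to update the input variances, and the Viterbi algorithm to update a binary mask that marks the received samples. Joseph~\cite{joseph} adapted the analysis of Wu~\cite{wu} to such mixed-integer iterations. The conclusion there is stationarity in the continuous variables, which leaves open whether the mask is correct. We therefore ask: \emph{which mask does the algorithm select, and is it the true one when the noise is small?} It is well known that EM estimates of a discrete sequence can differ from the optimal ones (see, e.g.,~\cite{doucet,chen}), and that EM converges slowly for continuous parameters in low-noise linear models~\cite{petersen}. We know of no earlier result that identifies the selected mask or its error rate.

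This paper answers the question and then corrects the algorithm. We show that the selected mask is an explicit function of the true mask and the normalized measurement noise. Its error rate does not vanish with the noise, and further iterations do not reduce it. The main difficulty is uniformity over infinitely many iterations, since SBL drives variances to zero and small errors could accumulate. We show that the undetected samples themselves prevent the variances from collapsing, and that later changes of the mask use up a limited supply of likelihood. We then give a modified mask update that increases the same objective and finds the true mask at small noise.

\section{Statistical Model and Error Floor Result}
Following~\cite{jv,joseph}, let $x_0=0$ and, for $k=1,\ldots,K$,
\begin{equation}
x_k=Dx_{k-1}+u_k,\qquad z_k=Ax_k,\qquad y_k=\alpha_k^*z_k+\sigma\xi_k,
\end{equation}
with $D\in\RR^{n\times n}$ and $A\in\RR^{m\times n}$. The vectors $\xi_k\sim\mathcal N(0,I)$ are i.i.d., and so are the inputs $u_k\sim\mathcal N(0,\diag\gamma^*)$. The support $\cS$ of $\gamma^*$ is nonempty. The mask $\alpha^*\in\{0,1\}^K$ is a stationary Markov chain that stays in state $j$ with probability $p_j$. We denote its law by $p(\cdot)$ and put $\pi_0=\PP\{\alpha_k^*=0\}$. The sequences $\xi,u,\alpha^*$ are independent. A time $k$ is \emph{received} if $\alpha_k^*=1$ and \emph{missing} otherwise. A \emph{burst} is a maximal interval of missing times.

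The unknown parameter is $\theta=(\gamma,\alpha)$, where $\gamma$ lists the input variances. The auxiliary function in~\cite{joseph} includes the prior of the mask, so the objective that EM increases is
\begin{equation}
L(\theta)=\log p(y;\theta)+\log p(\alpha).
\end{equation}
Let $\hat z_k$ and $P_k$ be the posterior mean and covariance of $z_k$ under the iterate $\theta^{(r)}$. Written out, the M-step is
\begin{align}
\gamma_i^{(r+1)}&=\frac1K\sum_{k=1}^K\E\{u_{k,i}^2\mid y;\theta^{(r)}\},\label{eq:gamma}\\
\alpha^{(r+1)}&\in\argmax_{\beta\in\{0,1\}^K}\ \sum_{k=1}^K\beta_kh_k+\log p(\beta),\qquad
h_k=\frac{\|y_k\|^2-\|y_k-\hat z_k\|^2-\tr P_k}{2\sigma^2}.\label{eq:alpha}
\end{align}
Ties may be broken by any measurable rule. We start from a fixed $\gamma^{(0)}$ with positive entries and from an energy test at a fixed level $\lambda\ge0$:
\begin{equation}\label{eq:init}
\alpha_k^{(0)}=1\iff\|y_k\|^2\ge\lambda\sigma^2 .
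\end{equation}
The basic case is $\lambda=0$, in which every sample is trusted initially.

To describe the selected mask, put $f_k=(\|\xi_k\|^2-m)/2$ if $\|\xi_k\|^2\ge\lambda$, and $f_k=-\infty$ otherwise. With the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:ising}
\alpha^\circ=\argmax_{\beta\in\{0,1\}^K,\ \beta\ge\alpha^*}\ \sum_{k:\,\alpha_k^*=0}\beta_kf_k+\log p(\beta).
\end{equation}
The maximizer is almost surely unique. On each burst it is the ground state of an Ising chain in the random field $f_k$. It does not depend on $\sigma$, the inputs, the system matrices, or $\gamma^{(0)}$.

\begin{theorem}\label{thm:main}
Let $\theta^{(r)}$ be given by \eqref{eq:gamma}--\eqref{eq:init}, and suppose that:
\begin{enumerate}
\item The spectral radius of $D$ is less than one.
\item We have $2\le m\le n$, and any $m$ columns of $A$ are linearly independent.
\item The columns indexed by $\cS$ of $A,AD,\ldots,AD^{n-1}$ together span $\RR^m$.
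\item We have $1/2\le p_0,p_1<1$.
\end{enumerate}
There are constants $c,C>0$, depending only on $A,D,\gamma^*,\gamma^{(0)},p_0,p_1,\lambda$, such that for all $K\ge1$ and $0<\sigma<1$, with $\delta=\sigma^c+e^{-cK}$,
\begin{equation}\label{eq:main}
\E\,\bigl|\{k:\ \alpha_k^{(r)}\ne\alpha_k^\circ\text{ for some }r\ge1\}\bigr|\le CK\delta .
\end{equation}
Moreover, with probability at least $1-C\delta$, the following holds for all $r\ge1$: at least $m$ entries of $\gamma^{(r)}$ exceed $c$, and
\begin{equation}\label{eq:gap}
L(\gamma^{(0)},\alpha^*)-L(\theta^{(r)})\ge cK\log(1/\sigma).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Condition 2 is the usual full-spark assumption, and Condition 3 is output controllability from the true support. Both hold for almost every pair $(A,D)$, even if $|\cS|=1$. Condition 4 expresses burstiness. By \eqref{eq:main}, the equality $\alpha^{(r)}=\alpha^\circ$ holds for all $r\ge1$ with probability at least $1-CK\delta$. The bound on $\gamma^{(r)}$ shows that support recovery fails whenever $|\cS|<m$. Finally, \eqref{eq:gap} shows that every iterate is far from optimal: the true mask is better even with the untrained variances.

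We now compute the error rate. Put
\begin{equation}
b=\log\frac{p_1}{p_0},\qquad w=\frac12\log\frac{p_0p_1}{(1-p_0)(1-p_1)}\ge0,
\end{equation}
and let $\Pi$ denote clipping to $[-w,w]$. Let $g,g_1,g_2,\ldots$ be independent copies of $b+f_1$. Let $N$ be independent of them, with $\PP\{N=j\}=(1-p_0)p_0^j$ for $j\ge0$. Define
\begin{equation}\label{eq:floor}
W=\Pi\bigl(g_1+\Pi(g_2+\cdots+\Pi(g_N+w)\cdots)\bigr),\qquad
\varepsilon=\PP\{W+W'+g>0\},
\end{equation}
where $W=w$ if $N=0$, and $W'$ is a copy of $W$ independent of $(W,g)$. The number $\varepsilon$ depends only on $m,p_0,p_1,\lambda$.

\begin{theorem}\label{thm:floor}
Under the conditions of Theorem~\ref{thm:main}, for every $r\ge1$, possibly chosen from the data,
\begin{equation}\label{eq:rate}
\left|\frac{\E\,|\{k:\ \alpha_k^*=0,\ \alpha_k^{(r)}=1\}|}{\pi_0K}-\varepsilon\right|\le C\Bigl(\sigma^c+\frac1K\Bigr).
\end{equation}
The floor $\varepsilon$ is always positive, and it has the following values and limits.
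\begin{enumerate}
\item If $p_0=p_1=1/2$, then $\varepsilon=\PP\{\chi_m^2>\max(m,\lambda)\}$.
\item If $m\to\infty$ with $p_0,p_1,\lambda$ fixed, then $\varepsilon\to1/2$.
\item If $\lambda=0$ and $p_0,p_1\to1$ with $m,\pi_0$ fixed, then $\varepsilon\to1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:floor}.
\end{proof}

Thus, for $\lambda=0$ and long bursts, a missing sample is detected about as often as by tossing a coin. The detection problem itself is easy: comparing $\|y_k\|^2$ with $\sigma$ errs with probability $O(\sigma^{1/2})$. The floor comes from the EM update.

\section{Analysis of Kalman SBL with a Log-Determinant Mask Update}
When a missing sample is trusted, the smoother fits it almost exactly and $P_k$ is close to $\sigma^2I$. The score $h_k$ is then close to $(\|\xi_k\|^2-m)/2$, which has mean zero. Deleting the sample would increase $L$ by about $m\log(1/\sigma)$, but the penalty $\tr P_k/\sigma^2$ of a trusted sample never exceeds $m$. We therefore replace this penalty by
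\begin{equation}\label{eq:rho}
\rho_k=\begin{cases}-\log\det(I-P_k/\sigma^2),&\alpha_k^{(r)}=1,\\
\log\det(I+\Sigma_{kk}/\sigma^2),&\alpha_k^{(r)}=0,\end{cases}
\end{equation}
where $\Sigma_{kk}$ is the prior covariance of $z_k$ under $\gamma^{(r)}$. The \emph{modified algorithm} first computes $\alpha^{(r+1)}$ from \eqref{eq:alpha} with the scores
\begin{equation}
\tilde h_k=\frac{\|y_k\|^2-\|y_k-\hat z_k\|^2}{2\sigma^2}-\frac{\rho_k}{2}.
\end{equation}
It then computes $\gamma^{(r+1)}$ from \eqref{eq:gamma}, using the posterior under $(\gamma^{(r)},\alpha^{(r+1)})$. An iteration needs two smoother passes and one Viterbi pass, so its cost remains linear in $K$. The penalty \eqref{eq:rho} comes from a standard upper bound for submodular functions~\cite{nemhauser,iyer}. Using different surrogates for different parameter blocks is the idea behind~\cite{liu,fessler}.

\begin{theorem}\label{thm:repair}
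The modified algorithm never decreases $L$. Under the initialization and conditions of Theorem~\ref{thm:main}, it satisfies
\begin{equation}\label{eq:repair}
\E\,\sup_{r\ge1}\bigl|\{k:\ \alpha_k^{(r)}\ne\alpha_k^*\}\bigr|\le CK(\sigma^{1/2}+e^{-cK}).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:repair}.
\end{proof}

Consequently, outside an event whose probability is at most the right side of \eqref{eq:repair}, the mask is exact from the first iteration on. The sequence $\gamma^{(r)}$ is then the one that Kalman SBL would produce if it were told the true mask.

\section{Conclusion}
We identified the mask selected by mixed-integer Kalman SBL at small noise, computed its error floor, and removed the floor with a monotone modification. We did not optimize the exponent in Theorem~\ref{thm:main}. The results do not describe moderate noise levels or initial thresholds $\lambda$ that grow as the noise decreases. Finding the error rate at a fixed noise level remains open.

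\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Below, $c,C$ are positive constants with the dependence stated in the theorem. They may change from line to line, while numbered constants are fixed. We assume that $\sigma$ is below a small constant and $K$ is above a large one. The other cases follow by enlarging $C$. Put $\Lambda=\log(1/\sigma)$ and $\eta=\sigma^{1/2}$, and let $|\alpha|$ count the ones of $\alpha$.

Stacking the times gives $z=Hu$, where $H$ is block lower triangular with blocks $AD^{k-j}$. For $\cI\subseteq\{1,\ldots,n\}$, a subscript $\cI$ selects the input coordinates in $\cI$ at all times. For $\theta=(\gamma,\alpha)$, define
\[
\Gamma=I_K\otimes\diag\gamma,\quad \Sigma=H\Gamma H^\T,\quad M=(\diag\alpha)\otimes I_m,\quad R=\sigma^2I+M\Sigma M,\quad v=MR^{-1}y.
\]
Let $\mu$ be the posterior mean of $u$, and let $\mu^i\in\RR^K$ be its part for input coordinate $i$. Let $V_k$ be the $k$th diagonal block of $R^{-1}$, computed after setting $\alpha_k=1$. We use the cost
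\begin{equation}\label{eq:F}
F(\theta)=\log\det(R/\sigma^2)+y^\T R^{-1}y-2\log p(\alpha)=-2L(\theta)-Km\log(2\pi\sigma^2).
\end{equation}
The three terms in the middle expression are nonnegative. All iterates have $\gamma>0$, since the posterior covariance of $u$ is positive definite.

With $\kappa=(\log((1-p_0)/(1-p_1))-b)/2$, the prior is
\begin{equation}\label{eq:prior}
\log p(\beta)=\text{const}+b\sum_k\beta_k-w\sum_{k<K}|\beta_{k+1}-\beta_k|+\kappa(\beta_1+\beta_K).
\end{equation}
Changing one entry changes this by at most $J=|b|+2w+2|\kappa|$. Hence, in \eqref{eq:alpha} and \eqref{eq:ising}, a score above $J$ forces a one and a score below $-J$ forces a zero.

We need six lemmas. The first collects standard Gaussian identities.

\begin{lemma}\label{lem:gauss}
We have $\mu=\Gamma H^\T v$ and
\begin{equation}\label{eq:quad}
y^\T R^{-1}y=\sigma^{-2}\|y-M\hat z\|^2+\mu^\T\Gamma^{-1}\mu=\min_a\bigl\{\sigma^{-2}\|y-MHa\|^2+a^\T\Gamma^{-1}a\bigr\}.
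\end{equation}
If $\alpha_k=0$, then $P_k=V_k^{-1}-\sigma^2I$. If $\alpha_k=1$, then $P_k=\sigma^2I-\sigma^4V_k$ and
\begin{equation}\label{eq:on}
2h_k=\sigma^{-2}\|y_k\|^2-m-\sigma^2\|v_k\|^2+\sigma^2\tr V_k .
\end{equation}
\end{lemma}
\begin{proof}
Gaussian conditioning and completion of the square give $\mu$ and \eqref{eq:quad}. The posterior covariance of $z$ is $P=\Sigma-\Sigma MR^{-1}M\Sigma$. Thus $y-M\hat z=\sigma^2R^{-1}y$ and $MPM=\sigma^2I-\sigma^4R^{-1}$, which settles the case $\alpha_k=1$. The Schur complement $V_k^{-1}$ is the model covariance of $z_k+\sigma\xi_k$ given the other trusted samples. For $\alpha_k=0$, this equals $P_k+\sigma^2I$.
\end{proof}

Call a time $k$ \emph{free} under $\theta$ if $V_k\preceq\sigma^{-1/2}I$. At a free time, $\sigma^2\tr V_k\le\eta$, and $\tr P_k\ge\sigma$ if $\alpha_k=0$. Therefore,
\begin{equation}\label{eq:off}
2h_k\le\|\xi_k\|^2-1/\sigma\qquad\text{if $k$ is free and missing, and }\alpha_k=0 .
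\end{equation}

Condition 1 gives $\|H\|\le C$. Also $H=(I\otimes A)\tilde D$, where $\tilde D^{-1}$ is block bidiagonal with norm at most $1+\|D\|$. Since $A$ has full row rank, $HH^\T\succeq cI$. At $\gamma^{(0)}$ we thus have $cI\preceq\Sigma\preceq CI$, and for every mask $\alpha$,
\begin{equation}\label{eq:start}
V_k\preceq CI,\qquad \|v\|\le C\|y\|,\qquad
F(\gamma^{(0)},\alpha)\le2m|\alpha|\Lambda+CK+C\|y\|^2+\sigma^{-2}\sum_{k:\,\alpha_k=0}\|y_k\|^2 .
\end{equation}

The next lemma bounds the movement of $v$ by the decrease of the cost. A superscript $+$ marks the next iterate.

\begin{lemma}\label{lem:gain}
Every EM step satisfies
\[
\sum_{i=1}^n\min(\gamma_i,\gamma_i^+)\,\|H_{\{i\}}^\T(v-v^+)\|^2\le4\bigl(F(\theta)-F(\theta^+)\bigr).
\]
\end{lemma}
\begin{proof}
The increase of $L$ equals the increase of the EM auxiliary function plus the Kullback--Leibler divergence between the old and new posteriors of $u$~\cite{dempster}. Put $t_i=\gamma_i^+/\gamma_i$ and $\psi(t)=t-1-\log t$. The variance update increases the auxiliary function by $(K/2)\sum_i\psi(t_i)$, and the mask update does not decrease it. The new posterior precision dominates $(\Gamma^+)^{-1}$. Keeping only the mean term of the Gaussian divergence, we get
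\[
F(\theta)-F(\theta^+)\ge\sum_i\bigl(K\psi(t_i)+\|\mu^i-\mu^{+i}\|^2/\gamma_i^+\bigr).
\]
By Lemma~\ref{lem:gauss}, $\gamma_i^+H_{\{i\}}^\T(v-v^+)=(t_i-1)\mu^i+\mu^i-\mu^{+i}$. By \eqref{eq:gamma}, $\|\mu^i\|^2\le K\gamma_i^+$. Hence
\[
\gamma_i^+\|H_{\{i\}}^\T(v-v^+)\|^2\le2K(t_i-1)^2+2\|\mu^i-\mu^{+i}\|^2/\gamma_i^+ .
\]
Divide by $\max(1,t_i)$, use $\psi(t)=\int_1^t(s-1)s^{-1}ds\ge(t-1)^2/(2\max(1,t))$, and sum over $i$.
\end{proof}

We next record two algebraic facts about the system. The second uses parity relations, as in failure detection~\cite{chow}. Put $\ell=mn$.

\begin{lemma}\label{lem:system}
(a) There is $C_1>0$ with the following property. Let $|\cI|=m$ and $\tau\ge\ell$. If $a\in\RR^{Km}$ vanishes at $\ell$ consecutive times of $[k-\tau,k+\tau]\cap[1,K]$, then
\[
\|a_k\|^2\le e^{C_1\tau}\sum_{j:\,|j-k|\le\tau}\|(H_\cI^\T a)_j\|^2 .
\]
(b) For $|\cI|=m-1$ and $k\ge\ell+2$, there is a linear form $\phi_{\cI,k}$ on $\RR^{Km}$ that has norm at most $C$, involves only the times $k-\ell-1,\ldots,k$, and vanishes on the range of $H_\cI$. If $k$ is the only missing time among these, then some input $u_{j,i}$ with $i\in\cS$ and $k-n<j\le k$ enters $\phi_{\cI,k}(y)$ with a coefficient of modulus at least $c$.
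\end{lemma}
\begin{proof}
Write the power series $\sum_{j\ge0}AD^j\zeta^j$ as $Z(\zeta)/q(\zeta)$, where $Z=A\adj(I-\zeta D)$ and $q=\det(I-\zeta D)$. Multiplying block lower triangular Toeplitz matrices amounts to multiplying their power series.

(a) We have $(Z_\cI/q)(q\adj Z_\cI)=(\det Z_\cI)I$. Write $\det Z_\cI=\sum_jd_j\zeta^j$ and $q\adj Z_\cI=\sum_jE_j\zeta^j$. Both have degree at most $\ell$, and $d_0=\det A_\cI\ne0$. Transposing the corresponding matrix identity gives
\[
\sum_jd_ja_{s+j}=\sum_jE_j^\T(H_\cI^\T a)_{s+j},\qquad 1\le s\le K,
\]
where entries beyond time $K$ are zero. This recurrence can be solved backward using $d_0$, and forward using the last nonzero $d_j$. Starting from the $\ell$ zeros, we reach $a_k$ in at most $\tau$ steps. This expresses $a_k$ through the vectors $(H_\cI^\T a)_j$ with $|j-k|\le\tau$, with coefficients of norm at most $C^\tau$. The Cauchy--Schwarz inequality gives the claim.

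(b) Define a polynomial row vector $\nu(\zeta)=\sum_{j\le\ell}\nu_j\zeta^j$ by $\nu(\zeta)x=\det[Z_\cI(\zeta),x]$. Then $\nu Z_\cI=0$, so $(\nu*a)_s=\sum_j\nu_ja_{s-j}$ vanishes for $a$ in the range of $H_\cI$. Condition 2 gives $\nu_0\ne0$.

If some $i\in\cS$ lies outside $\cI$, take $\phi_{\cI,k}(a)=(\nu*a)_{k-1}$. The coefficient of $u_{k-1,i}$ is $\det[A_\cI,A_{\{i\}}]\ne0$. If $\cS\subseteq\cI$, take $\phi_{\cI,k}(a)=(\nu*a)_k$. Now $(\nu*z)_k=0$ and $z_k$ is missing from $y$, so the signal part of $\phi_{\cI,k}(y)$ is $-\nu_0z_k$. By Condition 3, $\nu_0AD^j$ has a nonzero entry in $\cS$ for some $j<n$. In both cases the coefficient does not depend on $k$, and there are finitely many sets $\cI$.
\end{proof}

Divide the times into consecutive \emph{blocks} of length $\ell_1=\lceil(20J+1)(2\ell+1)\rceil$, ignoring any remainder. A block is \emph{quiet} if all its times are missing and satisfy $\|\xi_k\|^2\le1/2$. A block with last time $k$ is a \emph{witness} if
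\begin{itemize}
\item $k$ is its only missing time, and $f_k>J$;
\item $\alpha^{(0)}=1$ on the block, and $|\phi_{\cI,k}(y)|\ge c_1$ for all $\cI$ of size $m-1$.
\end{itemize}
In particular, $\alpha^\circ=1$ on every witness.

\begin{lemma}\label{lem:blocks}
The mask $\alpha^\circ$ has $2\ell$ consecutive zeros in each quiet block. For a suitable $c_1>0$, given all variables in the earlier blocks, a block is quiet with probability at least $c$ and is a witness with probability at least $c$.
\end{lemma}
\begin{proof}
In a quiet block, $b+f_k\le\log2+1/4-m/2<-1/20$. Setting $\alpha^\circ$ to zero on the block gains at least $1/20$ for each one removed. It loses at most $J$ in the last two terms of \eqref{eq:prior}. So the block has at most $20J$ ones, and the choice of $\ell_1$ gives the run of zeros.

The bound for quiet blocks and for the first requirement of a witness holds because all transition probabilities are positive. Now condition also on $\alpha^*$ and $\xi$. By Lemma~\ref{lem:system}(b), each $\phi_{\cI,k}(y)$ is Gaussian with variance at least $c$, so its modulus is below $c_1$ with probability at most $Cc_1$. At a received time $j$, the term $Au_j$ has variance at least $c$ in a fixed direction. Thus, with or without this conditioning,
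\begin{equation}\label{eq:small}
\PP\{\|y_j\|^2<\sigma\mid\alpha_j^*=1\}\le C\sigma^{1/2}.
\end{equation}
Since $\sigma\ge\lambda\sigma^2$, a union bound shows that the second requirement holds with conditional probability at least $1/2$ when $c_1$ is small.
\end{proof}

By Lemma~\ref{lem:blocks}, the number of witnesses stochastically dominates a binomial variable with mean at least $cK$. Binomial and chi-square tail bounds give $c_2,C_2>0$ such that the event
\[
\Omega_1=\{\text{there are at least $c_2K$ witnesses, and }\|u\|^2+\|\xi\|^2\le C_2K\}
\]
has probability at least $1-Ce^{-cK}$. On $\Omega_1$, the witnesses and the bound on $\|H\|$ give $cK\le\|y\|^2\le CK$. Monotonicity, \eqref{eq:init} and \eqref{eq:start} then give
\begin{equation}\label{eq:budget}
0\le F(\theta^{(r)})\le F(\theta^{(0)})\le CK\Lambda\qquad\text{for all }r .
\end{equation}

\begin{lemma}\label{lem:excite}
There is $c_3>0$ with the following property. On $\Omega_1$, if $\alpha^{(r)}$ is identically one on at least $c_2K/2$ witnesses, then there is a set $\cI_r$ of size $m$ such that $\gamma_i^{(r+1)}\ge c_3$ and $\gamma_i^{(r)}\ge c_3/\Lambda$ for all $i\in\cI_r$.
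\end{lemma}
\begin{proof}
Order the coordinates by decreasing $\|\mu^i\|$. Let $\cI$ contain the first $m-1$ and $\cI_r$ the first $m$. On each of the stated witnesses,
\[
\phi_{\cI,k}(y)=\phi_{\cI,k}(y-M\hat z)+\phi_{\cI,k}(H_{\cI^c}\mu_{\cI^c}).
\]
Sum the squares over these disjoint blocks. By \eqref{eq:quad} and \eqref{eq:budget},
\[
c_1^2c_2K/2\le C\sigma^2K\Lambda+C\min_{i\in\cI_r}\|\mu^i\|^2 .
\]
Hence $\|\mu^i\|^2\ge cK$ for $i\in\cI_r$. The claims follow from $K\gamma_i^{(r+1)}\ge\|\mu^i\|^2$ and $\|\mu^i\|^2/\gamma_i^{(r)}\le F(\theta^{(r)})$.
\end{proof}

A \emph{cell} $B$ is either a burst or a single received time. For a burst, let $\bar B$ consist of $B$ and its at most two neighbors. Otherwise let $\bar B=B$. Each time lies in $\bar B$ for at most three cells. Fix $\tau=\lfloor\Lambda/(4C_1)\rfloor$, so that $\tau\ge2\ell$ and $e^{C_1\tau}\le\sigma^{-1/4}$. A cell is \emph{regular} if
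\begin{itemize}
\item $|B|\le\tau$, and $\sigma^2\|v_k^{(0)}\|^2\le\eta$ for all $k\in\bar B$;
\item $\|y_k\|^2\ge\sigma$ for all received $k\in\bar B$;
\item when $B$ is a burst, every change of $\alpha^\circ$ within $B$ lowers the objective in \eqref{eq:ising} by more than $\tau\eta$.
\end{itemize}
For a regular cell, $\alpha^\circ\le\alpha^{(0)}$ on $\bar B$.

\begin{lemma}\label{lem:step}
Let $B$ be regular. Suppose that $\alpha^\circ\le\alpha\le\alpha^{(0)}$ on $\bar B$, and that all times of $\bar B$ are free under $\theta$. Then either $\alpha^+=\alpha^\circ$ on $\bar B$, or some $k\in\bar B$ satisfies
\begin{equation}\label{eq:jump}
\alpha_k=1,\qquad\alpha_k^+=0,\qquad\sigma^2\|v_k\|^2>\eta .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that no $k\in\bar B$ satisfies \eqref{eq:jump}. If a received $k\in\bar B$ had $\alpha_k^+=0$, then \eqref{eq:on} would give $2h_k\ge1/\sigma-m-\eta>2J$, a contradiction. So $\alpha^+=1$ at these times.

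Now let $B$ be a burst. If $k\in B$ has $f_k=-\infty$, then $\alpha_k=0$, and \eqref{eq:off} gives $\alpha_k^+=0=\alpha_k^\circ$. At the other times of $B$, \eqref{eq:on} and \eqref{eq:off} give $h_k\le f_k+\eta/2$. If $\alpha_k^\circ=1$ and $\alpha_k^+=0$, then \eqref{eq:on} also gives $h_k\ge f_k-\eta/2$. Hence
\[
\sum_{k\in B}(\alpha_k^+-\alpha_k^\circ)(h_k-f_k)\le\tau\eta/2 .
\]
The two masks agree at the neighbors of $B$, and $\alpha^+$ is optimal in \eqref{eq:alpha}. So replacing $\alpha^\circ$ by $\alpha^+$ within $B$ lowers the objective in \eqref{eq:ising} by at most $\tau\eta/2$. By regularity, they agree on $B$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\emph{The first iteration.} By \eqref{eq:start}, every time is free under $\theta^{(0)}$. Lemma~\ref{lem:step} gives $\alpha^{(1)}=\alpha^\circ$ on $\bar B$ for every regular cell $B$.

Let $U_0$ be the union of the irregular cells. A given time lies in a burst longer than $\tau$ with probability at most $2p_0^{\tau/2}$. By \eqref{eq:start} and \eqref{eq:small}, the expected number of times that violate the bound on $v_k^{(0)}$ or $y_k$ is at most $CK\sigma^{1/2}$. Each affects at most $3\tau$ times in cells of length at most $\tau$.

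For the last requirement of regularity, we use the isolation argument of~\cite{mvv}. Condition on $\alpha^*$ and fix $j$ in a burst $B$. The best value in \eqref{eq:ising} with $\beta_j=1$, minus the best value with $\beta_j=0$, equals $f_j$ plus a finite function of the other scores. On $\RR$, the law of $f_j$ has a bounded density, since $m\ge2$. So this difference has modulus at most $\tau\eta$ with probability at most $C\tau\eta$. The requirement can fail only if this happens for some $j\in B$. Altogether,
\[
\E|U_0|\le CK\bigl(p_0^{\tau/2}+\tau\sigma^{1/2}+\tau^2\eta\bigr)\le CK\sigma^c .
\]

\emph{An exceptional set that does not depend on $r$.} An \emph{anchor} is an interval of $2\ell$ times in a quiet block on which $\alpha^{(1)}=0$. By Lemma~\ref{lem:blocks}, every quiet block in a regular cell contains an anchor. A time $k$ is \emph{anchored} if $[k-\tau,k+\tau]$ contains an anchor. In particular, the times of an anchor are anchored. A cell $B$ is \emph{safe} if it is regular and all times of $\bar B$ are anchored.

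Let $U_1$ be the set of unanchored times, let $U$ be the union of the unsafe cells, and put $\tau'=\min(\tau,K)$. Each window $[k-\tau,k+\tau]$ contains at least $\tau'/\ell_1-2$ blocks. If $k\in U_1$, then either none of them is quiet or the window meets $U_0$. Therefore,
\[
\E|U_1|\le CKe^{-c\tau'}+(2\tau+1)\E|U_0|,\qquad |U|\le|U_0|+3\tau'|U_1| .
\]
After decreasing the constant $c$ in $\delta$, we obtain $\E|U|\le CK\delta$. By Markov's inequality, $\Omega=\Omega_1\cap\{|U|\le c_2K/8\}$ has probability at least $1-C\delta$. We work on $\Omega$ from now on.

\emph{All later iterations.} A safe cell $B$ \emph{breaks at step $r\ge1$} if $r$ is the first index for which $\alpha^{(r+1)}$ differs from $\alpha^\circ$ somewhere on $\bar B$. We prove by induction that, for every $r\ge1$:
\begin{enumerate}
\item[(i)] $\alpha^{(r)}$ vanishes on all anchors;
\item[(ii)] at least $m$ entries of $\gamma^{(r)}$ are at least $c_3$;
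\item[(iii)] the cells that break at steps before $r$ contain at most $\sigma K$ times in total.
\end{enumerate}
For $r=1$, (i) and (iii) hold by definition, and (ii) is Lemma~\ref{lem:excite} applied to $\theta^{(0)}$.

Assume the three statements up to index $r$. The mask $\alpha^{(r)}$ differs from $\alpha^\circ$ at no more than $|U|+\sigma K\le c_2K/4$ times. So Lemma~\ref{lem:excite} provides $\cI_r$ and proves (ii) for $r+1$.

We claim that every anchored time $k$ is free under $\theta^{(r)}$. Let $M'$ and $R'$ be obtained by setting $\alpha_k^{(r)}=1$, and let $\cI$ index $m$ entries as in (ii). One half of an anchor in $[k-\tau,k+\tau]$ avoids $k$, and $M'a$ vanishes on that half for every vector $a$. Lemma~\ref{lem:system}(a) gives
\[
a^\T R'a\ge c_3\|H_\cI^\T M'a\|^2\ge c_3\sigma^{1/4}\|a_k\|^2 .
\]
Minimizing over the other blocks of $a$ yields $V_k^{-1}\succeq c_3\sigma^{1/4}I$, which proves the claim. On anchors, \eqref{eq:off} now gives $2h_k\le1/2-1/\sigma<-2J$. This proves (i) for $r+1$.

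Let $n_r$ be the number of cells that break at step $r$, and put $\Delta=v^{(r)}-v^{(r+1)}$. By Lemma~\ref{lem:step}, each such cell has an anchored time $k\in\bar B$ satisfying \eqref{eq:jump}. There $v_k^{(r+1)}=0$, so $\|\Delta_k\|^2>\sigma^{-3/2}$. Since $\Delta$ vanishes on all anchors, Lemma~\ref{lem:system}(a), followed by Lemmas~\ref{lem:gain} and~\ref{lem:excite}, gives
\begin{align*}
n_r\sigma^{-3/2}\le3\sum_{k\text{ anchored}}\|\Delta_k\|^2
&\le3(2\tau+1)\sigma^{-1/4}\|H_{\cI_r}^\T\Delta\|^2\\
&\le C\Lambda^2\sigma^{-1/4}\bigl(F(\theta^{(r)})-F(\theta^{(r+1)})\bigr).
\end{align*}
The same bound, with the same constant, holds at the earlier steps. The right sides telescope, so \eqref{eq:budget} yields
\[
\tau(n_1+\cdots+n_r)\le C\Lambda^4\sigma^{5/4}K\le\sigma K .
\]
This proves (iii) for $r+1$ and completes the induction.

Thus, on $\Omega$, the set in \eqref{eq:main} has at most $|U|+\sigma K$ elements. Outside $\Omega$ it has at most $K$. This proves \eqref{eq:main}, and (ii) gives the claim about $\gamma^{(r)}$.

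\emph{The likelihood gap.} Fix $r\ge1$, let $T$ be the support of $\alpha^{(r)}$, and let $\cI$ index $m$ entries as in (ii). Each witness contains a missing time at which $\alpha^\circ$ is one. Hence $|T|\ge|\alpha^*|+3c_2K/4$. The matrix $G=H_\cI H_\cI^\T$ has norm at most $C$ and determinant $(\det A_\cI)^{2K}$. Write $G_T$ for its principal submatrix on the times in $T$. Fischer's inequality $\det G\le\det G_T\det G_{T^c}$ gives $\det G_T\ge e^{-CK}$. Therefore,
\[
F(\theta^{(r)})\ge\log\det(c_3G_T/\sigma^2)\ge2m|T|\Lambda-CK .
\]
On $\Omega_1$, \eqref{eq:start} gives $F(\gamma^{(0)},\alpha^*)\le2m|\alpha^*|\Lambda+CK$. Subtracting and using \eqref{eq:F} proves \eqref{eq:gap}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
The proof uses the classical zero-temperature recursion for random-field chains~\cite{derrida} and the duality between reflected and absorbed random walks~\cite{siegmund}. We derive both in the form needed.

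\begin{lemma}\label{lem:uniform}
If $\lambda=0$ and $p_0,p_1\to1$ with $m,\pi_0$ fixed, then $W/w$ converges in law to the uniform distribution on $[-1,1]$.
\end{lemma}
\begin{proof}
The ratio $(1-p_1)/(1-p_0)$ is fixed, so $w=-\log(1-p_0)+O(1)$ and $b=O(1-p_0)$. Thus $w\to\infty$, $bw\to0$, and $N/w^2\to\infty$ in probability.

For $x\in[-w,w)$, the inequality $\Pi(g_j+a)>x$ is equivalent to $a>x-g_j$. Fix $t\in(-1,1)$ and apply this repeatedly to $W>tw$. All the nested values in \eqref{eq:floor} lie in $[-w,w]$. So, if the walk $tw-g_1-\cdots-g_j$ leaves $[-w,w)$ by time $N$, then $W>tw$ exactly when its first exit is through the lower end. Rescale space by $w$ and time by $w^2$. By Donsker's theorem and $bw\to0$, the walk converges to a driftless Brownian motion started at $t$. It therefore exits by time $N$ with probability tending to one, and $\PP\{W>tw\}\to(1-t)/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:floor}}
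Extend $\alpha^*$ to a two-sided stationary chain and condition on $\alpha_k^*=0$. The numbers of times in the burst of $k$ to its left and right are independent copies of $N$. The burst reaches time $1$ or $K$ with probability at most $p_0^{k-1}+p_0^{K-k}$. Otherwise, by \eqref{eq:prior}, $\alpha^\circ$ maximizes
\[
\sum_j(b+f_j)\beta_j-w\sum_j|\beta_{j+1}-\beta_j|
\]
over the burst, with both neighbors fixed at one.

Consider the terms to the left of time $j$, including the edge $(j-1,j)$. Let $W_j$ be their best value given $\beta_j=1$, minus their best value given $\beta_j=0$. At the first time of the burst, $W_j=w$. With $x=W_j+b+f_j$,
\[
W_{j+1}=\max(x,-w)-\max(x-w,0)=\Pi(x).
\]
The same recursion from the right gives $W_k'$. Almost surely, $\alpha_k^\circ=1$ exactly when $W_k+W_k'+b+f_k>0$. Hence
\[
\bigl|\PP\{\alpha_k^\circ=1\mid\alpha_k^*=0\}-\varepsilon\bigr|\le p_0^{k-1}+p_0^{K-k}.
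\]
Summing over $k$ and using \eqref{eq:main} proves \eqref{eq:rate}.

Since $|W|,|W'|\le w$, we have $0<\PP\{g>2w\}\le\varepsilon\le\PP\{g>-2w\}$. Item 1 follows because $b=w=0$ in that case. Item 2 follows from the central limit theorem for $\chi_m^2$. In item 3, Lemma~\ref{lem:uniform} shows that $(W+W'+g)/w$ converges in law to a sum of two independent uniform variables on $[-1,1]$. This sum is symmetric and has no atom, so $\varepsilon\to1/2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
We keep the notation of Appendix~\ref{app:main}. The following lemma holds for every $\sigma>0$.

\begin{lemma}\label{lem:minor}
Let $\tilde h_k$ be computed at $(\gamma,\alpha)$. For every mask $\beta$,
\[
L(\gamma,\beta)-L(\gamma,\alpha)\ge\sum_k(\beta_k-\alpha_k)\tilde h_k+\log p(\beta)-\log p(\alpha).
\]
\end{lemma}
\begin{proof}
For a set $T$ of times, put $\Phi(T)=\log\det(I+\Sigma_T/\sigma^2)$. The increment of $\Phi$ on adding $k\notin T$ is the log-determinant of the model covariance of $z_k/\sigma+\xi_k$ given the noisy outputs at the times in $T$. It is therefore nonincreasing in $T$.

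Let $T$ and $T'$ be the supports of $\alpha$ and $\beta$. For $k\in T$, Lemma~\ref{lem:gauss} gives $\rho_k=-\log\det(\sigma^2V_k)=\Phi(T)-\Phi(T\setminus\{k\})$. For $k\notin T$, we have $\rho_k=\Phi(\{k\})$. Removing the elements of $T\setminus T'$ one at a time, and then adding those of $T'\setminus T$, gives
\[
\Phi(T')-\Phi(T)\le\sum_k(\beta_k-\alpha_k)\rho_k .
\]
Next, evaluate the minimum in \eqref{eq:quad} for the mask $\beta$ at the old minimizer $\mu$. This shows that $y^\T R^{-1}y$ increases by at most
\[
-\sigma^{-2}\sum_k(\beta_k-\alpha_k)\bigl(\|y_k\|^2-\|y_k-\hat z_k\|^2\bigr).
\]
Substituting both bounds in \eqref{eq:F} proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:repair}}
By Lemma~\ref{lem:minor}, the mask update does not decrease $L$. The variance update is an EM step with the mask fixed, so it does not decrease $L$ either. As before, we may now take $\sigma$ small and $K$ large. Then \eqref{eq:budget} holds on $\Omega_1$, and we work on this event.

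At every iteration,
\[
CK\Lambda\ge y^\T R^{-1}y\ge\frac{cK}{\sigma^2+C\max_i\gamma_i^{(r)}},
\]
so $\max_i\gamma_i^{(r)}\ge c/\Lambda$. We have $\Sigma_{kk}\succeq A(\diag\gamma^{(r)})A^\T$, and $A$ has no zero column. Hence $\rho_k\ge2\Lambda-\log\Lambda-C$ whenever $\alpha_k^{(r)}=0$. At $r=0$ this bound also holds when $\alpha_k^{(0)}=1$, because \eqref{eq:start} gives $\rho_k=-\log\det(\sigma^2V_k)\ge m(2\Lambda-C)$.

Let $k$ be missing, with $\|\xi_k\|^2\le3\Lambda/2$. Whenever the bound on $\rho_k$ holds, $2\tilde h_k\le3\Lambda/2-\rho_k<-2J$. By induction, $\alpha_k^{(r)}=0$ for all $r\ge1$. Since $\E\exp(\|\xi_k\|^2/3)<\infty$, the expected number of other missing times is at most $CK\sigma^{1/2}$.

For the received times, \eqref{eq:quad} and \eqref{eq:budget} give
\[
\sum_{k:\,\alpha_k^{(r)}=0}\|y_k\|^2\le C\sigma^2K\Lambda .
\]
So at each iteration, at most $C\sigma\Lambda K$ times with $\|y_k\|^2\ge\sigma$ are marked as missing. By \eqref{eq:small}, the expected number of received times with $\|y_k\|^2<\sigma$ is at most $CK\sigma^{1/2}$. None of these three bounds depends on $r$. Adding them to $K\,\PP(\Omega_1^c)$ proves \eqref{eq:repair}. \hfill$\square$

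\end{document}
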